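# How Often Must a Regime Recur? Change Point Localization in Regression with Logarithmic Spacing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often a regression vector must recur before its change-points can be found in polynomial time from segments of logarithmic length. We consider $n$ Gaussian observations with unknown well-conditioned design covariance, bounded response variance, jumps bounded away from zero, and dimension $p$ polynomial in $n$. Suppose all regression vectors share a support of size $s=n^a$, where $0<a<1/2$, and put
$$\theta(a)=\min_{j\ge2}\max\Big\{\frac{1+ja}{2},\ \frac{2j+1}{3j+1}\Big\}.$$
For any fixed $\varepsilon>0$, we give a polynomial-time algorithm that localizes, with error $O(\log n)$ and no false discoveries, every change-point next to a regime whose total duration is at least $n^{\theta(a)+\varepsilon}$. The other regimes need not recur. For $p\ge n$ we prove a matching lower bound at $n^{\theta(a)-\varepsilon}$ in the low-degree model of computation, whereas exhaustive search needs a total duration of only $O(s\log p)$. The exponent is a staircase that decreases to $2/3$ as $a\to0$. We obtain a similar staircase for dense regression, and bounds without a common support that match for $a\ge1/4$.

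## 1 Introduction

Many time series move among a set of regimes, staying briefly in each and returning later. A single visit may be too short to reveal a change in a high-dimensional parameter, although the visits together contain ample information. The difficulty is that we know neither where the visits are nor which of them belong together. We study this problem in the model of Wang, Zhao, Lin and Willett (2021).

**Model 1 (Change-points in regression).** For $1\le t\le n$,
$$y_t=x_t^\top\beta_t+\varepsilon_t,$$
where $x_t\sim N(0,\Sigma)$ in $\mathbb R^p$ and $\varepsilon_t\sim N(0,\sigma^2)$ are all independent. The sequence $\beta_t$ is deterministic, and $\beta_{t+1}\ne\beta_t$ exactly at the change-points $\eta_1<\dots<\eta_K$. A value taken by $\beta_t$ is called a *regime*.

**Notation.** We write $\|\cdot\|$ for the Euclidean, Hilbert–Schmidt (for tensors) or operator (for matrices) norm, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The restriction of $v$ to a set $A$ of coordinates is $v_A$. The orthogonal projection onto a subspace $W$ is $P_W$, and $\operatorname{sym}(G)=(G+G^\top)/2$. Constants $c,C$ do not depend on $n$ and may change from line to line. Throughout, $n$ is sufficiently large.

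Wang et al. (2021) estimate a direction $u$ near each change and then scan the series $u^\top x_ty_t$. For $s$-sparse regimes with bounded response variance and jumps of constant size, they obtain localization error $O(\log n)$ when segments are longer than $s\log(pn)$. The methods of Leonardi and Bühlmann (2016) and Rinaldo et al. (2021) also need segments longer than $s$. For dense changes, Cho and Li (2025) reduce the requirement to about $\sqrt p$. All these methods learn about a change from the observations near it. Yet the first regime returns in three of the four simulation settings of Wang et al. (2021), and their method does not use this.

Recurrence has been studied when the segment boundaries are known, under the name of mixed linear regression with batches. With $R$ regimes, spectral methods need some batches of size about $\sqrt R$ (Kong et al., 2020a). Sum-of-squares methods allow logarithmic batches in quasi-polynomial time (Kong et al., 2020b), or batches of size $R^c$ in polynomial time (Diakonikolas et al., 2025). For Gaussian mixtures and related models, Liu and Li (2022) and Diakonikolas and Kane (2024) handle tensors of logarithmic order implicitly, using polynomially many samples. Arpino and Venkataramanan (2023) give low-degree lower bounds for two sparse regimes mixed independently over time. To our knowledge, the amount of recurrence needed for efficient segmentation with many regimes has not been determined.

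**Assumption 1.**

**a.** [Design] The eigenvalues of the unknown matrix $\Sigma$ lie in $[c_x,C_x]$, and $p\le n^{C_p}$.

**b.** [Response] $\operatorname{Var}(y_t)\le C_y$ for all $t$.

**c.** [Spacing] Every segment has length at least $\Delta\ge C_\Delta\log n$.

**Key quantities.** The jump at $\eta_k$ has size $\kappa_k=\|\beta_{\eta_k+1}-\beta_{\eta_k}\|$. The *occupation time* of a regime $b$ is $\#\{t:\beta_t=b\}$. Fix a constant $\kappa_0>0$. We call an estimator *$T$-consistent with radius $\rho$* if the following hold with probability tending to one, uniformly over the models considered.

1. Each estimate is within $\rho$ of a change-point, and distinct estimates correspond to distinct change-points.
2. There is an estimate within $\rho$ of every $\eta_k$ for which $\kappa_k\ge\kappa_0$ and at least one adjacent regime has occupation time at least $T$.

Property 1 is required of every model satisfying Assumption 1. Property 2 is required in one of three settings, where $s=\lceil n^a\rceil$ and $u_j=(2j+1)/(3j+1)$.

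| Setting | Regimes | Exponent |
|---|---|---|
| (D), $0<a<1$ | arbitrary, with $p=s$ | $\theta_D=\min_{j\ge1}\max\{(1+ja)/2,\,u_j\}$ |
| (C), $0<a<1/2$ | supported on one unknown set of size $s$ | $\theta_C=\min_{j\ge2}\max\{(1+ja)/2,\,u_j\}$ |
| (S), $0<a<1/2$ | each $s$-sparse | $\theta_S=\max\{1/2+a,\,3/4\}$ |

Setting (C) is the sparsity model of Rinaldo et al. (2021), and (S) is that of Wang et al. (2021).

**Our contributions.** In each setting we give a polynomial-time estimator that is $n^{\theta+\varepsilon}$-consistent with radius $O(\log n)$, where $\theta$ is the exponent in the table (Theorem 2). In (D), and in (C) with $p\ge n$, we show that an $n^{\theta-\varepsilon}$-consistent estimator would solve a testing problem on which all low-degree statistics fail (Theorem 3). This lower bound also applies to (S), where it matches for $a\ge1/4$. Without computational limits, $T\asymp s\log(ep)$ suffices (Proposition 1).

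The first few pieces of the staircase are as follows.

| $a$ | $[\frac3{14},\frac12)$ | $[\frac17,\frac3{14}]$ | $[\frac2{15},\frac17]$ | $[\frac1{10},\frac2{15}]$ | $a\to0$ |
|---|---|---|---|---|---|
| $\theta_C(a)$ | $\frac12+a$ | $\frac57$ | $\frac12+\frac32a$ | $\frac7{10}$ | $\frac23$ |

Thus, for small $a$, nearly $n^{1/3}$ equally frequent regimes can be segmented in polynomial time with segments of length $O(\log n)$.

The implicit representation of high-order tensors that we use is due to Liu and Li (2022). The new algorithmic step extends a tensor subspace by one order at a dimension cost governed by a Loomis–Whitney inequality. That cost produces the exponents $u_j$, and the lower bound attains the same exponents.

Section 2 describes the screening procedure and Section 3 the estimator. Section 4 gives the lower bound, and Section 5 discusses limitations. Proofs are in the appendices.

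## 2 A General Framework and Pooled Tensor Screening

### 2.1 A projection based framework

Suppose that the regime changes from $b$ to $b+\delta$. The variance of the response then changes by $\|\delta\|_\Sigma^2+2b^\top\Sigma\delta$, so
$$\max\big\{|\text{change in }\mathbb E y_t^2|,\ 2|b^\top\Sigma\delta|\big\}\ge\|\delta\|_\Sigma^2/2.\tag{1}$$
The change is therefore visible in the mean of $y_t^2$ or of $b^\top x_ty_t$. Knowing the regime on one side is enough.

Pooled principal components can find a subspace of dimension about $h=n/T$ that contains every regime with occupation time $T$. Scanning in that subspace would still require segments of length about $\sqrt h$. We instead find a subspace of the same dimension that contains $b^{\otimes L}$, with $L\asymp\log n$. We then project a tensor product of $L$ independent local contrasts, each formed from $m$ observations on either side. At a change the squared signal is $(cm)^L$. Away from changes the squared noise is at most about $hC^L$. A large constant $m$ separates the two.

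Pooled principal components in dimension $D$ succeed when $T\gg\sqrt{nD}$. To start at order $j$ in $s$ coordinates we thus need $T\gg\sqrt{ns^j}$. The next lemma shows that each further order can be handled in dimension about $h^{1+1/j}$. The condition $T\gg\sqrt{nh^{1+1/j}}$ is exactly $T\gg n^{u_j}$.

**Lemma 1 (Approximate Loomis–Whitney inequality).** *Let $U$ be a Euclidean space and $\Pi\subset U\otimes(\mathbb R^d)^{\otimes j}$ a subspace of dimension at most $h$. Put $\mathcal H=U\otimes(\mathbb R^d)^{\otimes(j+1)}$. For $1\le i\le j+1$, let $P_i$ act on $\mathcal H$ as the identity on the $i$th copy of $\mathbb R^d$ and as $P_\Pi$ on the remaining factors. For $0<\gamma<1$, let $W$ be spanned by the eigenvectors of $\sum_i(I-P_i)$ with eigenvalues at most $\gamma$. Then*
$$\dim W\le\big\{2h(\dim\mathcal H)^\gamma\big\}^{1+1/j}.$$

For coordinate subspaces and $\gamma\to0$ this is, up to the constant, the inequality of Loomis and Whitney (1949). The proof uses the entropy argument of Han (1978) in its noncommutative form; see Berta, Sutter and Walter (2023) for related inequalities.

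### 2.2 Pooled Tensor Screening (PTS)

Fix a setting and its exponent $\theta$. Let $j$ attain the minimum defining $\theta$, with $j=1$ in (S). Fix $\varepsilon\in(0,1-\theta]$ and set
$$\omega=\varepsilon/10,\qquad h=\lceil n^{1-\theta}\rceil,\qquad\gamma=\frac{\omega}{8(j+1)},\qquad L=\lceil c_0\log n\rceil,$$
where $c_0$ is a small constant. Call a regime *recurrent* if its occupation time is at least $n^{\theta+\varepsilon}$.

Split the observations into three subsamples according to $t \bmod 3$. The first gives the sample covariance $\widehat\Sigma$ of the covariates. The third is reserved for scanning. Cut the second into consecutive blocks of $4L$ observations, each consisting of $L$ groups of four. Assign the blocks independently and uniformly to $J=J_0+L$ batches, where $J_0=\lceil C\log n\rceil$. Each batch is used at most once.

Given features $f_t$, an order $\ell\le L$ and a block, let $w_i$, for $1\le i\le4$, be the tensor product of the $i$th features of the first $\ell$ groups. Define
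$$G=\operatorname{sym}(w_2w_3^\top)+\tfrac14\operatorname{sym}\{(w_3-w_1)(w_4-w_2)^\top\}.\tag{2}$$
The second term makes $\mathbb EG$ positive semidefinite even when the block contains a change (Lemma 2). For a subspace $W$ of order-$\ell$ tensors, $\operatorname{PCA}(W)$ sums $P_WGP_W$ over a fresh batch and returns the span of the top $h$ eigenvectors in $W$. It returns $W$ itself if $\dim W\le h$.

**Algorithm 1 (PTS).**

*Stage 1: coordinates.* In (D), let $A=\{1,\dots,p\}$. Otherwise put $h_1=s$ in (C) and $h_1=\lceil sn^{1-\theta}\rceil$ in (S). Start from $A=\varnothing$ and repeat the following $J_0$ times.

1. For each $l\notin A$, form the scalar feature $(x_{t,l}-\widehat\Sigma_{lA}\widehat\Sigma_{AA}^{-1}x_{t,A})y_t$.
2. Let $\widehat\psi_l$ be the sum of (2), with $\ell=1$, over a fresh batch.
3. Add to $A$ the $h_1$ coordinates with the largest scores, or all remaining coordinates if there are fewer.

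*Stage 2: tensors.* Put $d=|A|$, $c_1=c_x/(2\sqrt{C_xC_y})$ and $f_t=c_1\widehat\Sigma_{AA}^{-1}x_{t,A}y_t$. Set $U_0=\mathbb R$ and $\Pi_j=\operatorname{PCA}((\mathbb R^d)^{\otimes j})$. For $\ell=j,\dots,L-1$:

1. Form $W$ as in Lemma 1 from $U=U_{\ell-j}$ and $\Pi=\Pi_\ell$.
2. Set $\Pi_{\ell+1}=\operatorname{PCA}(W)$.
3. Let $U_{\ell+1-j}$ be the smallest subspace of $U_{\ell-j}\otimes\mathbb R^d$ such that $\Pi_{\ell+1}\subset U_{\ell+1-j}\otimes(\mathbb R^d)^{\otimes j}$.

*Output:* $A$ and $\Pi_L$.

Each $U_i$ has dimension at most $hd^j$ and is stored by an orthonormal basis inside $U_{i-1}\otimes\mathbb R^d$. A product tensor is projected by applying these bases one factor at a time. Hence Stage 2 only handles matrices of order at most $hd^{2j+1}\le n^{2j+2}$. We count arithmetic operations and eigendecompositions of such matrices as polynomial time.

**Theorem 1.** *Suppose Assumption 1 holds in setting (D), (C) or (S), with $c_0$ sufficiently small and $C_\Delta$ sufficiently large. With probability $1-o(1)$, every recurrent regime $b$ has a vector $\mu_b\in\mathbb R^A$ such that*
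$$\|\mu_b\|\le1,\qquad\|\mu_b-c_1b\|\le n^{-3\omega},\qquad\operatorname{dist}(\mu_b^{\otimes L},\Pi_L)\le n^{-3\omega}.$$

## 3 Tensor-Projected Scanning

Reindex the third subsample by consecutive integers. Let $m$ and $r$ be integer constants, and put $B=rLm$ and $\kappa_1=c_x\kappa_0^2/4$.

**Algorithm 2 (Tensor-Projected Scanning, TPS).** Run Algorithm 1. At each position $t$ having $B$ observations on either side:

1. Divide each of $(t-B,t]$ and $(t,t+B]$ into $rL$ groups of size $m$, indexed by $i\le r$ and $\ell\le L$.
2. Let $Z_{i,\ell}$ be $m^{-1/2}$ times the sum of the vectors $x_Ay$ over the right group $(i,\ell)$ minus their sum over the left group $(i,\ell)$.
3. Flag $t$ if the averages of $y^2$ on the two sides differ by more than $\kappa_1$, or if
$$\max_{i\le r}\|P_{\Pi_L}(Z_{i,1}\otimes\dots\otimes Z_{i,L})\|>n^3.$$

Choose a maximal set of flagged positions with pairwise distances greater than $2B$, and output the corresponding original times.

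**Theorem 2.** *Fix a setting (D), (C) or (S) with exponent $\theta$, and fix $\varepsilon\in(0,1-\theta]$ and $\kappa_0>0$. There are constants $c_0,m,r,C,C_\Delta$, depending only on $a,\varepsilon,\kappa_0,c_x,C_x,C_y,C_p$, such that under Assumption 1, TPS runs in polynomial time and is $n^{\theta+\varepsilon}$-consistent with radius $C\log n$.*

In particular, if all jumps have size at least $\kappa_0$ and every change has a recurrent regime on at least one side, then $\widehat K=K$ and $\max_k|\widehat\eta_k-\eta_k|\le C\log n$ with probability tending to one. This is the localization rate of Wang et al. (2021) for jumps of constant size, with the spacing reduced from $s\log(pn)$ to $\log n$.

Far less recurrence suffices if computation is unrestricted.

**Proposition 1.** *Under Assumption 1 with $C_\Delta$ sufficiently large, in any of the three settings, there is an estimator that is $Cs\log(ep)$-consistent with radius $C\log n$. Its running time is exponential in $s$.*

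**Discussion on tuning parameters.** The constant $c_0$ is chosen first, so that every factor of the form $C^L$ costs only a small power of $n$. Then $m$ is chosen so that $(cm)^L$ exceeds a fixed power of $n$. Consequently $m$ is at least exponential in $1/\varepsilon$. The theorem identifies exponents, and we make no claim of practical performance.

## 4 A Matching Lower Bound

Divide the data into $M$ consecutive blocks. A statistic has *coordinate degree* at most $D$ if it is a sum of functions that each depend on at most $D$ blocks. The dependence within those blocks is arbitrary, so this class includes all polynomials of degree $D$ in the observations. Failure of such statistics for all $D=n^{o(1)}$ is standard evidence that no polynomial-time test exists (Hopkins, 2018; Brennan et al., 2021; Kunisky, 2024). It is not a proof of that conclusion.

**Theorem 3.** *Fix $\varepsilon>0$. Consider either (D) with $\theta=\theta_D$, or (C) with $p\ge n$ and $\theta=\theta_C$. Let $\Sigma=I$, $C_y=2$ and $\kappa_0=1/2$. Let $\Delta=n^{o(1)}$ be such that $M=n/(2\Delta)$ is an integer. There are distributions $\mathbb P$ and $\mathbb Q$ on sequences of $M$ blocks with the following properties.*

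*(i) Any estimator that is $n^{\theta-\varepsilon}$-consistent with radius $\Delta/4$, for models with spacing at least $\Delta$, gives a test of $\mathbb Q$ against $\mathbb P$ with both errors tending to zero. The test needs only polynomial additional time.*

*(ii) For every $D=n^{o(1)}$, uniformly over statistics $f$ of coordinate degree at most $D$,*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

Since (C) is contained in (S), the lower bound with exponent $\theta_C$ also holds in (S). The exponents $\theta_C$ and $\theta_S$ agree for $a\ge1/4$.

The construction hides one recurrent regime among many others whose low-order moments cancel its contribution. Hiding by moment matching follows Diakonikolas, Kane and Stewart (2017). We implement it with a randomly permuted error-correcting code.

## 5 Discussion

With logarithmic segments, polynomial-time segmentation of a recurrent regime is possible above an explicit staircase of occupation times, and low-degree statistics fail below it. The sloped parts reflect the cost of finding the support and estimating the first useful moment. The flat parts reflect the cost of passing from that moment to higher ones.

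Three limitations remain. Without a common support and for $a<1/4$, we only place the exponent between $\theta_C(a)$ and $3/4$. The jumps to be localized must be bounded away from zero, and we have not determined the best dependence on their size. Finally, the lower bound concerns low-degree statistics, and we do not have a reduction from a standard hard problem.

## Appendix A. Proofs Related to Theorem 1

Call a block *pure* for $b$ if all its observations have regime $b$. By Assumption 1c, a recurrent regime has at least $cn^{\theta+\varepsilon}/\log n$ pure blocks. Chernoff's inequality and a union bound show that, with probability $1-o(1)$, every batch contains at least
$$N=n^{\theta+9\omega}$$
pure blocks of every recurrent regime.

Let $\bar d=p$ in (D), and $\bar d=(J_0+1)h_1$ otherwise. The standard covering bound for Gaussian sample covariance matrices gives, with probability $1-o(1)$,
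$$\max_{|F|\le\bar d}\|(\widehat\Sigma-\Sigma)_{FF}\|\le\delta_n:=C\sqrt{\bar d\log(ep)/n}.\tag{3}$$
In (C) and (S) we have $s\le Cn^{\theta-1/2}$, so $\bar d\le C\sqrt n\log n$. In (D) we have $\bar d\le Cn^{2\theta-1}$. Thus, in all settings,
$$n\delta_n^2\le n^{\theta+\omega},\qquad\delta_n\le n^{-4\omega},\qquad d^j\le n^{2\theta-1+\omega}.\tag{4}$$
The last bound uses $\theta\ge(1+ja)/2$ in (D) and (C), and $\theta\ge3/4$ in (S). We work on these events and condition on the first subsample and the batch labels.

**Proof of Theorem 1.** By (3), the features of Stage 2 satisfy
$$\|\mathbb Ef_t\|\le1,\qquad\|\langle u,f_t\rangle\|_{L^q}\le Cq\|u\|\quad(q\ge2).\tag{5}$$
Let $\mu_b=c_1\widehat\Sigma_{AA}^{-1}(\Sigma b)_A$ be their mean in regime $b$. Lemma 5 below gives $\|\mu_b-c_1b\|\le n^{-3\omega}$.

**Step 1: dimensions.** The first call to PCA has dimension $d^j\le n^{2\theta-1+\omega}$. In every later call, Lemma 1 and $\dim\mathcal H\le n^{2j+2}$ give
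$$\dim W\le Cn^{(1-\theta)(1+1/j)+\omega/2}\le n^{2\theta-1+\omega},$$
because $\theta\ge u_j$ is equivalent to $(1-\theta)(1+1/j)\le2\theta-1$. Lemma 4 therefore applies to all calls, with total failure probability at most $Ln^{-\omega}=o(1)$.

**Step 2: errors.** Fix a recurrent $b$ and put $e_\ell=\operatorname{dist}(\mu_b^{\otimes\ell},\Pi_\ell)$. Lemma 4 gives $e_j^2\le n^{-7\omega}$.

Consider the step from $\ell$ to $\ell+1$. Write $z=\mu_b^{\otimes(\ell+1)}$ and $z'=P_{\mathcal H}z$. Since $z$ is a symmetric product tensor and $\|\mu_b\|\le1$, its distance to the range of each $P_i$ is at most $e_\ell$. That is,
$$\|z-z'\|^2+\|(I-P_i)z'\|^2\le e_\ell^2.$$
By the definition of $W$,
$$\operatorname{dist}(z,W)^2\le\|z-z'\|^2+\gamma^{-1}\sum_i\|(I-P_i)z'\|^2\le(j+1)\gamma^{-1}e_\ell^2.$$
Lemma 4 and $\Pi_{\ell+1}\subset W$ now give
$$e_{\ell+1}^2\le(j+1)\gamma^{-1}e_\ell^2+n^{-7\omega}.$$
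Hence $e_L^2\le\{2(j+1)/\gamma\}^Ln^{-7\omega}\le n^{-6\omega}$ when $c_0$ is small. The events used do not depend on $b$. ∎

**Proof of Lemma 1.** Assume $W\ne0$ and put $\varrho=P_W/\dim W$. For a collection $E$ of tensor factors, let $S(E)=-\operatorname{tr}\varrho_E\log\varrho_E$, where $\varrho_E$ is the partial trace of $\varrho$ over the other factors. Let $E_*$ be the collection of all factors. Then $S(E_*)=\log\dim W$.

Strong subadditivity (Lieb and Ruskai, 1973) states that $S(E\cup\{i\})-S(E)$ does not increase when $E$ is enlarged by factors other than $i$. Therefore
$$S(E_*)-S(E_*\setminus\{i\})\le S(U,1,\dots,i)-S(U,1,\dots,i-1).$$
Summing over $i$ and using $S(U)\ge0$ gives
$$j\,S(E_*)\le\sum_{i=1}^{j+1}S(E_*\setminus\{i\}).$$
By the definition of $W$, we have $\operatorname{tr}(P_i\varrho)\ge1-\gamma$. So $\varrho_{E_*\setminus\{i\}}$ has mass at least $1-\gamma$ on $\Pi$. Deleting its off-diagonal blocks with respect to $\Pi\oplus\Pi^\perp$ cannot decrease its entropy. Thus
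$$S(E_*\setminus\{i\})\le\log2+\log h+\gamma\log\dim\mathcal H.$$
The last two displays prove the lemma. ∎

### A.1 Additional Technical Lemmas

**Lemma 2.** *The statistic (2) satisfies $\mathbb EG=\bar w\bar w^\top$, where $\bar w=(\mathbb Ew_2+\mathbb Ew_3)/2$.*

*Proof.* The four tensors are independent, and a block contains at most one change. So the sequence $\mathbb Ew_1,\dots,\mathbb Ew_4$ changes at most once. If $\mathbb Ew_2=\mathbb Ew_3$, then $w_3-w_1$ or $w_4-w_2$ has mean zero, and the claim follows. Otherwise the means have the form $v,v,v',v'$, and
$$\operatorname{sym}(vv'^\top)+\tfrac14(v'-v)(v'-v)^\top=\tfrac14(v+v')(v+v')^\top.\qquad∎$$

**Lemma 3.** *Let $q\ge2$, and let $g_1,\dots,g_\ell$ be independent vectors with $\|\langle u,g_i\rangle\|_{L^q}\le K\|u\|$ for all $u$. Put $w=g_1\otimes\dots\otimes g_\ell$. For every tensor $u$ and subspace $W$,*
$$\|\langle u,w\rangle\|_{L^q}\le K^\ell\|u\|,\qquad\big\|\|P_Ww\|\big\|_{L^q}\le K^\ell\sqrt{\dim W}.$$

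*Proof.* Write $u=\sum_ie_i\otimes u^{(i)}$ in an orthonormal basis, and let $w'=g_2\otimes\dots\otimes g_\ell$. Conditioning on $w'$ and using the triangle inequality in $L^{q/2}$,
$$\|\langle u,w\rangle\|_{L^q}^2\le K^2\sum_i\|\langle u^{(i)},w'\rangle\|_{L^q}^2.$$
Induction proves the first bound. The same triangle inequality over an orthonormal basis of $W$ proves the second. ∎

**Lemma 4.** *Suppose (5) holds and $c_0$ is small. Let $W$ be a subspace of tensors of order $\ell\le L$, independent of the current batch, with $\dim W\le n^{2\theta-1+\omega}$. With probability at least $1-n^{-\omega}$, every recurrent $b$ satisfies*
$$\operatorname{dist}\big(P_W\mu_b^{\otimes\ell},\operatorname{PCA}(W)\big)^2\le n^{-7\omega}.$$

*Proof.* Put $D=\dim W\le n$. We may assume $D>h$. Let $\widehat\Gamma$ be the sum formed by PCA, and let $\Gamma=\mathbb E\widehat\Gamma$. By Lemma 2 and (5), $\Gamma\succeq0$ and $\operatorname{tr}\Gamma\le n$. Moreover $\Gamma\succeq Nzz^\top$, where $z=P_W\mu_b^{\otimes\ell}$.

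For independent centered $D\times D$ matrices $S_i$ with sum $S$, Tropp (2016, Theorem I) gives
$$(\mathbb E\|S\|^2)^{1/2}\le C\sqrt{v\log(2D)}+C\log(2D)\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2},$$
where $v=\max\{\|\mathbb ESS^\top\|,\|\mathbb ES^\top S\|\}$.

The matrix $\widehat\Gamma-\Gamma$ is a fixed linear combination of such sums. Each summand is a centered version of $ww'^\top$, where $w,w'$ are independent projected product tensors. Take $q=\lceil10/\omega\rceil$, and take $c_0$ small enough that $K:=(Cq)^L\le n^{\omega/10}$. Lemma 3 gives
$$v\le nDK^4,\qquad\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2}\le2n^{1/q}DK^2.$$
Hence $(\mathbb E\|\widehat\Gamma-\Gamma\|^2)^{1/2}\le n^{\omega/2}\sqrt{nD}$. By Markov's inequality, with probability at least $1-n^{-\omega}$,
$$\|\widehat\Gamma-\Gamma\|\le e:=n^{\theta+3\omega/2}.$$

For a unit vector $u\in W$ orthogonal to $\operatorname{PCA}(W)$, Weyl's inequality gives
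$$N\langle u,z\rangle^2\le u^\top\Gamma u\le\lambda_{h+1}(\Gamma)+2e\le n/h+2e.$$
Maximizing over $u$ and dividing by $N$ proves the claim. ∎

**Lemma 5.** *With probability $1-o(1)$, every recurrent $b$ satisfies $\|\mu_b-c_1b\|\le n^{-3\omega}$.*

*Proof.* For a vector $\beta$, let $v$ minimize $\|\beta-v\|_\Sigma$ over $\mathbb R^A$. Put
$$R_A(\beta)=\|\beta-v\|_\Sigma^2,\qquad g(\beta)=\Sigma(\beta-v).$$
By (3), $\|\mu_b-c_1b\|\le C\{R_A(b)^{1/2}+\delta_n\}$. By (4), it suffices to prove $R_A(b)\le Cn^{-8\omega}$ for the final set $A$. This is trivial once $A$ contains all coordinates, and in particular in (D).

**Step 1: two deterministic facts.** The vector $g=g(\beta)$ vanishes on $A$. If $\beta$ is supported on $S$, then $R_A(\beta)=\langle g_{S\setminus A},(\beta-v)_{S\setminus A}\rangle$. Cauchy–Schwarz gives the first inequality below, and replacing $v$ by $v+g_F/C_x$ gives the second:
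$$\|g_{S\setminus A}\|^2\ge c_xR_A(\beta),\qquad R_{A\cup F}(\beta)\le R_A(\beta)-\|g_F\|^2/C_x.\tag{6}$$

**Step 2: the scores.** Let $\bar\beta_i$ average the regimes at the second and third observations of block $i$. Put $\Omega=J^{-1}\sum_i\bar\beta_i\bar\beta_i^\top$, where the sum runs over all blocks. The corresponding unnormalized sum over one batch has mean $\Omega$ over the random labels, and its mean squared Frobenius deviation is at most $Cn$. With probability $1-o(1)$, all $J$ such deviations are therefore at most $e=n^{1/2+\omega}$.

The feature for coordinate $l$ has the form $\langle u,x_t\rangle y_t$ with $\|u\|\le C$, by (3). By Lemma 2, its score has conditional mean within $Ce$ of $(\Sigma u)^\top\Omega(\Sigma u)$. Rosenthal's inequality with a sufficiently large constant moment, together with $p\le n^{C_p}$, shows that all scores in all rounds are within $e$ of their conditional means, with probability $1-o(1)$.

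For $F\subset A^c$ with $|F|\le h_1$, (3) also shows that the vector of feature means in regime $\beta$ is within $C\delta_n$ of $g(\beta)_F$. Define
$$\psi(F)=J^{-1}\sum_i\|g(\bar\beta_i)_F\|^2,\qquad\widehat\psi(F)=\sum_{l\in F}\widehat\psi_l.$$
It follows that
$$\tfrac12\psi(F)-C(|F|e+n\delta_n^2)\le\widehat\psi(F)\le2\psi(F)+C(|F|e+n\delta_n^2).\tag{7}$$
Put $\tau=n^{\theta+\omega}$, so that $se+n\delta_n^2\le C\tau$. Let $\widehat F$ be the set added in the current round.

**Step 3: setting (C).** Let $S$ be the common support, and put $\mathcal R(A)=J^{-1}\sum_iR_A(\bar\beta_i)$. Compare $\widehat F$ with a set of $s$ coordinates outside $A$ that contains $S\setminus A$. By (6) and (7),
$$\psi(\widehat F)\ge c_x\mathcal R(A)/4-C\tau,\qquad\mathcal R(A\cup\widehat F)\le(1-c)\mathcal R(A)+C\tau.$$
Initially $\mathcal R\le Cn$. After $J_0$ rounds, $NR_A(b)\le\mathcal R(A)\le C\tau$, as required.

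**Step 4: setting (S).** Let $S$ be the support of $b$, and put $F'=S\setminus(A\cup\widehat F)$. Since $\psi(\widehat F)\le Cn$, (7) shows that every unselected score is at most $\widehat\psi(\widehat F)/h_1\le C(n/h_1+e)$. Applying (7) to $F'$ gives
$$N\|g(b)_{F'}\|^2\le\psi(F')\le Cs(n/h_1+e)+C\tau\le C\tau.$$
By (6), $R_{A\cup\widehat F}(b)\le(1-c)R_A(b)+C\tau/N$. After $J_0$ rounds, $R_A(b)\le C\tau/N=Cn^{-8\omega}$. ∎

## Appendix B. Proofs Related to Theorem 2

**Proof of Theorem 2.** Condition on the output of Algorithm 1, which is independent of the third subsample. We always have $\dim\Pi_L\le n$. Take $C_\Delta$ large enough that segments of this subsample are longer than $4B$.

**Step 1: no false flags.** Suppose $(t-B,t+B]$ contains no change. Each $Z_{i,\ell}$ is then centered, and $\|\langle u,Z_{i,\ell}\rangle\|_{L^2}\le C\|u\|$ with $C$ independent of $m$. By Lemma 3, for small $c_0$,
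$$\mathbb E\|P_{\Pi_L}(Z_{i,1}\otimes\dots\otimes Z_{i,L})\|^2\le nC^{2L}\le n^2.$$
The tensor threshold is crossed with probability at most $rn^{-4}$. By Bernstein's inequality, the threshold for $y^2$ is crossed with probability at most $n^{-3}$ when $m$ is large. A union bound shows that, with probability $1-o(1)$, every flag is within $B$ of a change. This step uses neither sparsity nor recurrence.

**Step 2: changes are flagged.** Work on the event of Theorem 1. Let $t$ be a change of size at least $\kappa_0$ between a recurrent regime $b$ and a regime $b+\delta$, in either order. If $\operatorname{Var}(y)$ changes by at least $2\kappa_1$, Bernstein's inequality shows that $t$ is flagged with probability at least $1-n^{-2}$.

Otherwise (1) gives $|b^\top\Sigma\delta|\ge\kappa_1$. Fix $i\le r$ and put $X_\ell=\langle\mu_b,Z_{i,\ell}\rangle/\sqrt m$. These variables are independent, and $|\mathbb EX_\ell|\ge c_1\kappa_1/2$.

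Each $X_\ell$ is a polynomial of degree at most two in Gaussian variables. For any such polynomial, $\mathbb P(|X|\le z\|X\|_{L^2})\le C\sqrt z$ for all $z>0$ (Carbery and Wright, 2001). Hence $\mathbb E|X_\ell|^{-1/4}\le C$. Markov's inequality gives a constant $c_2>0$, independent of $m$ and $c_0$, such that
$$\mathbb P\Big(\prod_{\ell\le L}|X_\ell|<c_2^L\Big)\le e^{-L}\le n^{-c_0}.$$

Write $Z=Z_{i,1}\otimes\dots\otimes Z_{i,L}$ and $z=\mu_b^{\otimes L}$. Since $\|z\|\le1$,
$$\|P_{\Pi_L}Z\|\ge|\langle z,Z\rangle|-|\langle z-P_{\Pi_L}z,Z\rangle|.$$
By Lemma 3 and Theorem 1, the last term has $L^2$ norm at most $n^{-3\omega}(C\sqrt m)^L$. It therefore exceeds $n^{-2\omega}(C\sqrt m)^L$ with probability at most $n^{-2\omega}$.

Choose $c_0\le\omega$ small enough that $n^{-2\omega}C^L\le c_2^L/2$. Then choose $m$ large enough that $(c_2\sqrt m)^L>2n^3$. Each repetition now crosses the threshold with probability at least $1-2n^{-c_0}$. The repetitions are independent, so with $r=\lceil3/c_0\rceil$ the change is flagged with probability at least $1-n^{-2}$. A union bound covers all such changes.

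**Step 3: selection.** By Step 1, each selected position is within $B$ of a change. Two selected positions cannot share a change, because they are more than $2B$ apart. By maximality, a flagged change has a selected position within $2B$. The change associated with that position is within $3B$, so it is the same change. The radius in original time is at most $3B+3=O(\log n)$. ∎

**Proof of Proposition 1.** Fix a small constant $c_*$. Let $\mathcal N$ be a $\sqrt{c_*}$-net, in $\|\cdot\|_\Sigma$, of the $s$-sparse vectors with Euclidean norm at most $\sqrt{C_y/c_x}$. A sufficiently fine Euclidean net will do, so $\mathcal N$ does not depend on $\Sigma$, and $\log|\mathcal N|\le Cs\log(ep)$.

Cut the second subsample into blocks of length $C\log n$. For $u\in\mathcal N$, the mean squared residual on a block has expectation $\sigma^2$ plus the block average of $\|\beta_t-u\|_\Sigma^2$. Call the block *inaccurate for $u$* if the deviation exceeds $c_*$. This has probability at most $n^{-3}$. Put $N_0=\lfloor\log|\mathcal N|/\log n\rfloor$. Then every $u$ has at most $N_0$ inaccurate blocks, except with probability $|\mathcal N|n^{-2(N_0+1)}\le1/n$.

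For each $z$ in a grid of mesh $c_*$ on $[0,C_y+c_*]$, call $u$ *popular* if more than $N_0$ blocks have mean squared residual at most $z+2c_*$. Choose a maximal family of popular vectors with pairwise Euclidean distances greater than $4\sqrt{c_*/c_x}$. Pool those families that have at most $n$ members into one list.

Consider a grid point $z\in[\sigma^2,\sigma^2+c_*]$. Each popular $u$ has a block on which the average of $\|\beta_t-u\|_\Sigma^2$ is at most $4c_*$. Two members of the family cannot share such a block, so this family is retained. A regime with occupation time at least $Cs\log(ep)$ has more than $2N_0$ pure blocks, so its net point is popular. The list therefore contains a vector within $C\sqrt{c_*}$ of that regime.

On the third subsample, compare adjacent averages of length $C\log n$ of $y_t^2$, and of $u^\top x_ty_t$ for each listed $u$. Flag a position if any difference exceeds $\kappa_1/4$. For small $c_*$, (1), Bernstein's inequality and a union bound give the conclusions of Steps 1 and 2 above. Step 3 finishes the proof. ∎

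## Appendix C. Proofs Related to Theorem 3

Let $v_j=(1+ja)/2$, and let $j_*$ be the largest $j\ge0$ with $v_j\le u_j$. Since $v_j$ increases and $u_j$ decreases,
$$\theta_D=\min\{v_{j_*+1},u_{j_*}\}.$$
The same formula gives $\theta_C$ if $j_*\ge2$. Otherwise $\theta_C=1/2+a$.

Let $\mathsf P_\beta$ be the law of $\Delta$ observations with $\Sigma=I$, $\sigma^2=3/4$ and coefficient $\beta$. For a prior $\nu$, let $\mathsf P_\nu$ be the corresponding mixture. Let $\mathsf P_0$ be the reference law under which all entries of $x$ and $y$ are independent standard normal variables.

The likelihood ratios of $N(0,I+E)$ and $N(0,I+E')$ with respect to $N(0,I)$ have inner product $\det(I-EE')^{-1/2}$ when $\|E\|,\|E'\|\le1/2$. For $\|\beta\|=\|\beta'\|=1/2$ this gives
$$\int\frac{d\mathsf P_\beta\,d\mathsf P_{\beta'}}{d\mathsf P_0}=(1-\langle\beta,\beta'\rangle)^{-\Delta}.\tag{8}$$

For a family of priors $\nu_v$ indexed by a random $v$, put $\bar\nu=\mathbb E_v\nu_v$ and
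$$K_0(v,v')=\iint(1-\langle\beta,\beta'\rangle)^{-\Delta}\,d(\nu_v-\bar\nu)(\beta)\,d(\nu_{v'}-\bar\nu)(\beta').$$
Throughout, $v'$ is an independent copy of $v$.

**Lemma 6.** *Let $d$ be a positive power of $n$, up to rounding, and let $\Delta,D=n^{o(1)}$. There are priors on vectors of norm $1/2$ of each of the following types. In both, $\int(d\mathsf P_{\bar\nu})^2/d\mathsf P_0\le2$.*

*(a) For fixed $j\ge0$, the priors are supported on the first $d$ coordinates, and $v$ acts by changing signs of coordinates. Each $\nu_v$ has an atom of mass $\alpha\ge cd^{-j}$, and $\mathbb EK_0^k\le(n^{o(1)}d^{-3j-1})^k$ for $1\le k\le D$.*

*(b) If $p\ge d+d^2$, each $\nu_v$ is supported on $d$ coordinates outside the first $d$. It has an atom of mass $\alpha=1/2$, and $\mathbb EK_0^k\le(n^{o(1)}d^{-2})^k$ for $1\le k\le D$.*

**Proof of Theorem 3.**

**Step 1: parameters.** Put $\zeta=\min\{\varepsilon,1/6\}/2$.

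If $\theta=\min\{v_{j_*+1},u_{j_*}\}$, use Lemma 6(a) with
$$j=j_*,\qquad a'=\min\{a,1/(3j+1)\},\qquad d=\lfloor n^{a'}\rfloor,\qquad\pi=n^{\{(3j+1)a'-1\}/2-\zeta}.$$
In the remaining case, use Lemma 6(b) with $d=\lfloor s/2\rfloor$ and $\pi=n^{a-1/2-\zeta}$. In either case $\pi=o(1)$, and
$$N_*:=M\pi\alpha/2\ge n^{\theta-\zeta-o(1)},\qquad(M\pi^2)^k\,\mathbb EK_0^k\le n^{-(2\zeta-o(1))k}\quad(k\le D).\tag{9}$$
Since $\theta>2/3$, the ratio $N_*^2/M$ grows like a positive power of $n$.

**Step 2: the distributions.** A *filler* is a fresh coefficient vector drawn from $N(0,I_d/(4d))$ on the first $d$ coordinates. Each block has length $2\Delta$. With probability $1-\pi$ it has a single filler regime. With probability $\pi$ it is *split*, and its second half has a filler regime.

Under $\mathbb Q$, the first half of a split block has a regime drawn from $\bar\nu$. Under $\mathbb P$, we draw one $v$ for the whole sample and use $\nu_v$ instead. All other draws are independent.

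With probability $1-o(1)$, all jumps have size at least $1/2$ and all response variances are at most $2$. Under $\mathbb P$, all regimes are supported on one set of at most $s$ coordinates.

Let $X$ be the $2\Delta\times d$ design matrix of a block on the first $d$ coordinates, and let $y$ be its response vector. Define
$$\mathcal T=\{\|XX^\top/d-I\|\le d^{-1/3},\ \|y\|^2\le d^{1/4}\}.$$
To complete the definition of $\mathbb P$ and $\mathbb Q$, replace each block outside $\mathcal T$ by an erasure symbol. Gaussian concentration shows that no block is erased, with probability $1-o(1)$. The erasure probability does not depend on $v$. In case (a) this holds because $\mathcal T$ is invariant under sign changes of columns, and in case (b) because the law of $(X,y)$ does not involve $v$.

Given $X$, a filler segment has response law $N(0,\frac34I+\frac1{4d}XX^\top)$. On $\mathcal T$, its likelihood ratio to the reference law is therefore $1+o(1)$ uniformly, for both whole blocks and half blocks.

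**Step 3: low-degree statistics.** Let $\mathsf Q$ be the law of one block under $\mathbb Q$, and $\mathsf Q_v$ its law under $\mathbb P$ given $v$. Put
$$K(v,v')=\int\frac{d(\mathsf Q_v-\mathsf Q)\,d(\mathsf Q_{v'}-\mathsf Q)}{d\mathsf Q}.$$
Given $v$, the likelihood ratio is $\prod_{i\le M}\{1+(d\mathsf Q_v/d\mathsf Q-1)\}$, with the $i$th factor evaluated on block $i$. On expanding, terms that involve different sets of blocks are orthogonal under $\mathbb Q$. Hence
$$\sup_f\frac{(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2}{\operatorname{Var}_{\mathbb Q}f}=\sum_{k=1}^D\binom Mk\mathbb EK^k,\qquad\mathbb EK^k=\int\frac{\{d\,\mathbb E_v(\mathsf Q_v-\mathsf Q)^{\otimes k}\}^2}{d\mathsf Q^{\otimes k}}.$$

The signed measure $\mathsf Q_v-\mathsf Q$ vanishes on the erasure symbol. On $\mathcal T$ it is $\pi(\mathsf P_{\nu_v}-\mathsf P_{\bar\nu})$ times the law of a filler half block. On $\mathcal T$, that filler law is at most twice the reference law, and $\mathsf Q$ is at least half the reference law. The integrand above is nonnegative, so these bounds and (8) give
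$$\mathbb EK^k\le(C\pi^2)^k\,\mathbb EK_0^k.$$
Together with (9), this proves (ii).

**Step 4: from localization to testing.** If no block is erased, run the estimator. Reject $\mathbb Q$ if at least $N_*$ block midpoints have an estimate within $\Delta/4$.

Under $\mathbb P$, with probability $1-o(1)$, the atom of $\nu_v$ occurs in at least $N_*$ split blocks. Its occupation time exceeds $n^{\theta-\varepsilon}$ by (9). The test therefore rejects with probability $1-o(1)$.

Under $\mathbb Q$, let $q=d\mathsf P_{\bar\nu}/d\mathsf P_0$, evaluated on the first half of a block, and put $\Lambda=M\log n/N_*$. Since $\mathbb E_0q=1$ and $\mathbb E_0q^2\le2$, the expected number of unerased blocks with $q>\Lambda$ is at most $CM/\Lambda$. With probability $1-o(1)$ there are at most $N_*/2$ of them.

Given the data, the indicators of being split are independent. An unerased block with $q\le\Lambda$ is unsplit with posterior probability at least $c/\Lambda$. If the test rejects, the estimator has reported the midpoints of at least $N_*/2$ such blocks. The posterior probability that all of them are split is at most $\exp(-cN_*/\Lambda)=o(1)$.

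An estimate within $\Delta/4$ of the midpoint of an unsplit block violates Property 1, which has probability $o(1)$. So the test rejects under $\mathbb Q$ with probability $o(1)$. This proves (i). ∎

**Proof of Lemma 6.** Write $(1-z/4)^{-\Delta}=\sum_{l\ge0}b_lz^l$. Then
$$b_l=\binom{\Delta+l-1}{l}4^{-l}\le\min\{\Delta^l,2^{\Delta-l}\}.$$
Put $l_*=\lfloor d^{1/4}\rfloor$. The tail $\sum_{l>l_*}b_l$ is smaller than every fixed negative power of $n$.

**Part (a).** There is a binary matrix with $d$ columns $h_1,\dots,h_d$ and at most $1+j\lceil\log_2(d+1)\rceil$ rows in which any $2j+1$ columns are linearly independent over $\mathbb F_2$. This is the BCH construction of Alon, Babai and Itai (1986).

Take a uniform binary vector $u$ and a uniform permutation $\varpi$, and put $\xi_i=(-1)^{\langle u,h_{\varpi(i)}\rangle}$. For $v$ uniform on $\{\pm1\}^d$, let $\nu_v$ be the law of $(v_i\xi_i)_{i\le d}/(2\sqrt d)$. The event $u=0$ gives an atom of mass at least $cd^{-j}$. The average $\bar\nu$ is uniform on the scaled cube.

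For $|S|=l$, the expectation $\lambda_l=\mathbb E\prod_{i\in S}\xi_i$ is the probability that $l$ columns, drawn without replacement, sum to zero. Thus $\lambda_l=0$ for $1\le l\le2j+1$.

For larger $l$, condition on all but $j$ of the columns. At most one set of $j$ remaining columns completes a zero sum, since two such sets would give a dependence among at most $2j$ columns. Therefore
$$\lambda_l\le\binom{d-l+j}{j}^{-1}\le Cd^{-j}\qquad(2j+2\le l\le l_*).$$

Let $z=\langle v,v'\rangle/d$, viewed as a function of the uniform sign vector $(v_iv_i')_{i\le d}$. The Fourier expansion of $K_0$ is obtained from that of $\sum_lb_lz^l$ by deleting the constant term and multiplying the coefficient of each set $S$ by $\lambda_{|S|}^2$. The function $z^l$ has nonnegative Fourier coefficients, supported on $|S|\le l$. So the coefficients of $K_0$ are nonnegative and are bounded by those of
$$\widetilde K=Cd^{-2j}\sum_{l=2j+2}^{l_*}b_lz^l+\sum_{l>l_*}b_lz^l.$$
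Moments are increasing functions of nonnegative Fourier coefficients, so $\mathbb EK_0^k\le\|\widetilde K\|_{L^k}^k$.

Khintchine's inequality gives $\|b_lz^l\|_{L^k}\le(\Delta^2lD/d)^{l/2}$ for $k\le D$. These bounds decrease geometrically for $l\le l_*$. Hence
$$\|\widetilde K\|_{L^k}\le n^{o(1)}d^{-2j}d^{-(j+1)}.$$
The same estimate and (8) give $\int(d\mathsf P_{\bar\nu})^2/d\mathsf P_0=\mathbb E\sum_lb_lz^l=1+o(1)$.

**Part (b).** Take $d$ disjoint bins of $d$ coordinates each, outside the first $d$ coordinates. Let $v$ contain one uniform coordinate from each bin, and let $\nu_v$ be uniform on the two vectors $\pm\mathbf 1_v/(2\sqrt d)$.

The overlap $H=|v\cap v'|$ is $\operatorname{Binomial}(d,1/d)$ for every fixed $v$. Consequently
$$K_0=K_1-\mathbb EK_1,\qquad K_1=\sum_{l\ge2,\ l\text{ even}}b_l(H/d)^l.$$
Since $\|H\|_{L^q}\le Cq$, the term of order $l$ has $L^k$ norm at most $(C\Delta lD/d)^l$. Summing up to $l_*$ and adding the negligible tail gives $\|K_1\|_{L^k}\le n^{o(1)}d^{-2}$. This proves the moment bound, and also $\int(d\mathsf P_{\bar\nu})^2/d\mathsf P_0=1+\mathbb EK_1=1+o(1)$. ∎
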